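# What negative dependence buys: DPP coresets against all independent samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal point processes (DPPs) are known to give smaller coresets than i.i.d. sampling. But independent draws need not be identically distributed, and stratified sampling already attains the fast rates proved for DPP coresets in Euclidean space. This leaves open whether dependence itself ever helps, and by how much. We construct problems on which an orthogonal polynomial ensemble of $m$ points is always a coreset, while every unbiased independent sampler needs $m(\log m)^{1-o(1)}$ points at constant confidence, $m^{1+\beta-o(1)}$ points at failure probability $e^{-m^\beta}$, or $e^{c\sqrt m}$ points to never fail. The first two gaps are optimal, up to the $o(1)$, for query classes of their cardinality. In the other direction, every Hermitian DPP with inclusion probabilities bounded below is matched by a single independent sampler, simultaneously for all query classes, up to polylogarithmic factors in size and in root mean square uniform error.

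## 1. Introduction

Consider a data set $\mathcal X$ with $n\ge2$ points and a class $\mathcal F$ of real functions on it, the *queries*. A coreset replaces the loss $L(f)=\sum_{x\in\mathcal X}f(x)$ by a weighted sum $\hat L(f)$ over few points. We measure its quality by the additive error
$$\Delta(\hat L,\mathcal F)=\sup_{f\in\mathcal F}\frac1n\,|\hat L(f)-L(f)|.$$

Tremblay, Barthelmé and Amblard [17] proposed drawing the coreset from a DPP. Bardenet, Ghosh, Simon-Onfroy and Tran [2] proved that this can beat the rate $m^{-1/2}$ of $m$ i.i.d. draws: for regular queries in dimension $d$, a discretized orthogonal polynomial ensemble (OPE) has error nearly $m^{-1/2-1/(2d)}$. Their result has since been extended to discrete OPEs [8] and to clustering [5]. Wavelet kernels improve the rate to $m^{-1/2-1/d}$ [16].

The benchmark in these theorems is i.i.d. sampling. Yet stratified sampling, whose draws are independent, is the best method in the experiment of [2] where it competes. The Haar kernel behind the coreset theorem of [16] also picks one point per cell, independently across cells. So these results do not show that dependence is responsible for the gain.

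In this paper, we compare DPPs with *all* unbiased independent samplers. Each draw may have its own law and its own random weight, tailored to the data and the queries.

We first strengthen the conclusion of [2]: a DPP can beat this entire family by an unbounded factor. The factor is nearly logarithmic at constant confidence. It is polynomial at stretched exponential failure probabilities, the kind of confidence that [2] provides. To our knowledge, no such separation was known. The closest result we know is combinatorial: the complete binary matroid cannot be well approximated by a partition matroid [1]. That matroid has no complex representation in rank three or more, so it does not yield a DPP.

We then show how far such gains can go. For bounded finite classes, the size ratio is at most $O(\log(n|\mathcal F|/\delta))$ at failure probability $\delta$, which matches our examples. For arbitrary classes, the gain in mean square uniform error is at most polylogarithmic in $n$. Comparing variances does not suffice here, because a union bound over a class of dimension $D$ costs a power of $D$.

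Section 2 fixes the definitions. Section 3 states the results and Section 4 discusses them. All proofs are in Section 5.

## 2. Background

Logarithms are natural unless indicated. The letters $C,c$ denote positive universal constants, and $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$.

### 2.1. Determinantal point processes.

A random subset $\mathcal S\subset\mathcal X$ is a DPP with kernel $\mathbf K$ if $\mathbb P(T\subset\mathcal S)=\det\mathbf K_T$ for all $T\subset\mathcal X$. As in [2], we use the unbiased estimator $L_{\mathcal S}(f)=\sum_{x\in\mathcal S}f(x)/\mathbf K_{xx}$, and we assume
$$\mathbf K\text{ is Hermitian},\qquad m:=\operatorname{Tr}\mathbf K\ge1,\qquad \mathbf K_{xx}\ge\rho m/n\ \text{ for all }x, \tag{A}$$
for some $\rho\in(0,1]$. Then $0\preceq\mathbf K\preceq\mathbf I$, and $m=\mathbb E|\mathcal S|$.

**Example 1 (discrete OPE on cubes).** Fix integers $B\ge1$ and $1\le r\le k\le d$. Let $\mathcal X$ consist of $B$ disjoint copies of $\{\pm1\}^d$. Let $\mathbf K$ be the orthogonal projection onto the functions that are polynomials of degree at most $r$ on each cube. It vanishes between different cubes, and within a cube
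$$\mathbf K_{xy}=2^{-d}\sum_{|I|\le r}\prod_{i\in I}x_iy_i .$$
The DPP has exactly $m=B\binom d{\le r}$ points, where $\binom d{\le r}=\sum_{j\le r}\binom dj$, and (A) holds with $\rho=1$. For $B=1$ it is the OPE of the empirical measure, called `Vdm-DPP` in [2].

A *flat* is a subset of one cube of the form
$$V=\{(x_i\sigma_{h(i)})_{i\le d}:\ \sigma\in\{\pm1\}^k\},\qquad x\in\{\pm1\}^d,\quad h:[d]\to[k].$$
The class $\mathcal F$ consists of the constant $1$ and the indicators of all flats.

### 2.2. Independent samplers.

**Definition 1.** An *independent sampler* is a finite family of independent pairs $(Y_j,W_j)\in\mathcal X\times[0,\infty)$ such that
$$\sum_j\mathbb E\big[W_j\mathbf 1\{Y_j=x\}\big]=\frac1n\qquad\text{for all }x\in\mathcal X .$$
Its estimator is $\hat L(f)=n\sum_jW_jf(Y_j)$. Its *size* is $M=\sum_j\mathbb P(W_j>0)$.

This covers uniform i.i.d. sampling, sensitivity sampling, independent inclusion of each point, and stratified sampling with arbitrary, possibly overlapping, strata. The displayed condition says that $\hat L$ is unbiased for every function, as $L_{\mathcal S}$ is. Without it, any deterministic coreset would count as an independent sampler.

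## 3. Theoretical results

We bound independent samplers from below, then bound DPPs from below, and finally compare the two bounds.

### 3.1. A lower bound for independent samplers.

**Theorem 1.** *In Example 1, put $\varepsilon=\binom k{\le r}/m$.*

*(a) Almost surely, $\Delta(L_{\mathcal S},\mathcal F)\le\varepsilon$.*

*(b) Let $\varepsilon\le\theta\le10^{-6}/B$ and $0<\delta\le1/2$. Every independent sampler with $\mathbb P(\Delta(\hat L,\mathcal F)>\theta)\le\delta$ has size*
$$M\ge\min\Big\{\frac{Be^{\sqrt k}}8,\ \frac1{32\,\theta}\Big(\frac{\log(B/\delta)}{12\,d}-1\Big)\Big\}.$$

**Remark 1.1.** The DPP cannot overload a flat, because its kernel has low rank there. An independent sampler could imitate this by confining each flat to a few strata. Hypercontractivity shows that this is impossible for all flats at once.

**Remark 1.2.** The same separation holds for lasso regression. Let $\phi(x)$ list the indicators at $x$ of all flats and all singletons, and take the queries $(\langle a,\phi(x)\rangle-2)^2$ with $\|a\|_1\le1$. A product of two features is the indicator of a subset of a flat, so the proof of (a) bounds the error of the DPP by $5\varepsilon$. The choices $a=0$ and $a=-e_V$ give the queries $4$ and $4+5\cdot\mathbf 1_V$, so (b) still applies. All these queries take values in $[1,9]$, so additive and multiplicative errors agree within a factor $9$.

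### 3.2. Lower bounds for DPPs.

The next two theorems show that no DPP satisfying (A) does much better than the best independent sampler.

**Theorem 2 (finite classes).** *Assume (A). Let $\mathcal F$ be a finite class with $\|f\|_\infty\le1$, and let $\varepsilon\ge1/(\rho m)$. Suppose that*
$$\mathbb P\big(|L_{\mathcal S}(f)-L(f)|\le n\varepsilon\big)\ge3/4\qquad\text{for each }f\in\mathcal F .$$
*Then for every $\delta\in(0,1)$ there is an independent sampler of size at most $Cm\log(n|\mathcal F|/\delta)$ with $\mathbb P(\Delta(\hat L,\mathcal F)>\varepsilon)\le\delta$.*

**Theorem 3 (arbitrary classes).** *Assume (A) and put $\ell=\log(2n/\rho)$. There is an independent sampler of size at most $Cm\ell^2$, depending only on $\mathbf K$, such that for every class $\mathcal F$,*
$$\|\Delta(\hat L,\mathcal F)\|_2\le C\ell^6\,\|\Delta(L_{\mathcal S},\mathcal F)\|_2 .$$

**Remark 3.1.** Theorem 3 assumes no bound on the size, dimension or smoothness of the queries, and it has no additive error term. Rescaling each query by $n/L(f)$ gives the multiplicative version. Composing with linear functionals gives the version for vector-valued queries, in any norm.

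**Remark 3.2.** Suppose that the queries are bounded, $|\mathcal S|=O(m)$ almost surely, and $\rho$ is constant, as in the OPE application of [2]. An $\varepsilon$-coreset guarantee with failure probability at most $\varepsilon^2$ then gives $\|\Delta(L_{\mathcal S},\mathcal F)\|_2=O(\varepsilon)$. So independent sampling reaches the same size and accuracy at constant confidence, up to powers of $\log n$.

### 3.3. Application: the size of the gap.

**Theorem 4.** *For each statement below there is a sequence of instances of Example 1, with $m\to\infty$, for which it holds. In each, the DPP has error at most $\varepsilon$ almost surely.*

*(i) We have $\log m\sim\log n$ and $|\mathcal F|\le n^{1+o(1)}$. For $1\le t\le\log n$, an independent sampler with error at most $t\varepsilon$ with probability $1/2$ has size at least $m(\log n)^{1-o(1)}/t$.*

*(ii) We have $B=1$ and $\log(n|\mathcal F|)=m^{o(1)}$. For every fixed $\beta>0$, an independent sampler with error at most $\varepsilon$ with probability $1-e^{-m^\beta}$ has size at least $m^{1+\beta-o(1)}$.*

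*(iii) We have $B=1$ and $\varepsilon\le10^{-6}$. An independent sampler with error at most $10^{-6}$ almost surely has size at least $e^{c\sqrt m}$.*

**Remark 4.1.** For any DPP and class with the parameters of (i) or (ii), Theorem 2 gives independent samplers of size $O(m\log n)$ or $O(m^{1+\beta})$, respectively. Thus these examples and Theorem 2 are optimal up to the $o(1)$. By (i) and Chebyshev's inequality, the product of the size and error factors in Theorem 3 cannot be brought below $(\log n)^{1-o(1)}$.

## 4. Discussion

### 4.1. Limitations.

Our examples have growing dimension, and in (i) and (ii) their accuracy is close to $1/m$. They do not establish a gap for smooth queries in fixed dimension. The samplers in Theorems 2 and 3 are comparison devices, and we make no claim about their running time. Both theorems use that the kernel is Hermitian. Theorem 3 concerns mean square error, and Theorem 4(ii) shows that it cannot extend to all confidence levels.

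### 4.2. Future work.

The exponents in Theorem 3 are unlikely to be sharp. Our example is consistent with an independent sampler of size $O(m\log n)$ that loses only a constant factor in error for every class, and we do not know whether one always exists. It would also be useful to know whether an unbounded gap occurs for $k$-means.

## 5. Appendix

### 5.1. Proof of Theorem 1

A *random flat* of a cube is obtained by choosing $x$ and $h$ uniformly and independently. The following lemma is a form of small-set expansion. Hypercontractivity was used in a similar way for random subspaces by Klartag and Regev [10].

**Lemma 1.** *Let $g:\{\pm1\}^d\to[0,1]$ have mean $a\le\alpha$, where $e^{-\sqrt k}\le\alpha\le1$. The average $u$ of $g$ over a random flat satisfies $\mathbb Eu=a$ and $\mathbb Eu^2\le15\,a\alpha$.*

*Proof.* Two independent uniform points of a random flat are distributed as $x$ and $(x_i\sigma_{h(i)})_i$, with $\sigma$ uniform. In particular $\mathbb Eu=a$. Given $\sigma$, the signs $\sigma_{h(i)}$ are i.i.d. with mean $t=k^{-1}\sum_l\sigma_l$. Hence $\mathbb Eu^2=\mathbb E\sum_It^{|I|}\hat g(I)^2$, where $\hat g(I)$ are the Fourier–Walsh coefficients.

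The hypercontractive inequality [13, Chapter 9] states that $\sum_I|t|^{|I|}\hat g(I)^2\le\|g\|_{L^{1+|t|}}^2$. Since $0\le g\le1$, the right side is at most
$$a^{2/(1+|t|)}\le a\,\alpha^{(1-|t|)/(1+|t|)}\le a\,\alpha^{1-2|t|}\le a\alpha\,e^{2\sqrt k|t|}.$$
Finally, $\mathbb Ee^{2\sqrt k|t|}\le2e^2<15$. ∎

*Proof of Theorem 1(a).* On a flat $V$, a polynomial of degree at most $r$ is a polynomial of degree at most $r$ in $\sigma$. So $\mathbf K_V$ has rank at most $\binom k{\le r}$, and $|\mathcal S\cap V|\le\binom k{\le r}$ almost surely. For every $T\subset V$, both $L_{\mathcal S}(\mathbf 1_T)/n=|\mathcal S\cap T|/m$ and its mean therefore lie in $[0,\varepsilon]$. The constant query is estimated exactly. ∎

*Proof of Theorem 1(b).* We may assume $M\le Be^{\sqrt k}/8$. On the success event $\{\Delta\le\theta\}$, the total weight $\sum_jW_j$ is at least $1-\theta$, and every flat receives weight at most $2\theta$. Each point lies in a flat, so on this event every $W_j\le2\theta$.

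*Step 1: removing extreme weights.* Put
$$\mu_j=\mathbb E[W_j\mathbf 1\{W_j\le2\theta\}],\qquad \omega_j=\max\{\mu_j/2,\ 1/(16M)\}.$$
Success has probability at least $1/2$, so $\sum_j\mu_j\ge3/8$. Call draw $j$ *regular* when $\omega_j\le W_j\le2\theta$, and discard the indices with $\omega_j>2\theta$, which are never regular. Since
$$\mathbb E[W_j\mathbf 1\{W_j<\omega_j\}]\le\frac{\mu_j}2+\frac{\mathbb P(W_j>0)}{16M},$$
the regular draws have expected total weight at least $3/16-1/16=1/8$.

Let $g_j(x)=n\,\mathbb E[W_j\mathbf 1\{Y_j=x,\ j\text{ regular}\}]$. Then $\sum_jg_j\le1$ pointwise, and $\sum_jg_j$ has average at least $1/8$ over $\mathcal X$. So it has average at least $1/16$ on at least $B/16$ of the cubes. Call these cubes *good*.

*Step 2: a flat shared by many draws.* Fix a good cube, and let $a_j$ be the mean of $g_j$ on it. Then $a_j\le B\mu_j\le\alpha_j:=2B\omega_j$, and $e^{-\sqrt k}\le\alpha_j\le1$. Let $u_j$ be the average of $g_j$ over a random flat of this cube. By Lemma 1,
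$$\mathbb E\sum_ju_j\mathbf 1\{u_j>480\alpha_j\}\le\sum_j\frac{a_j}{32}\le\frac1{32}.$$
Since $\mathbb E\sum_ju_j\ge1/16$, we can fix a flat $V$ such that
$$\sum_{j\in J}u_j\ge\frac1{32},\qquad\text{where } J=\{j:u_j\le960B\omega_j\}.$$

*Step 3: grouping the draws.* Put $s=\lfloor32M\theta\rfloor+1$ and $\tau=1/(128s)$. We claim that $J$ contains at most $s$ disjoint groups with two properties: each group has $\sum u_j\ge\tau$, and one regular draw from each group gives total weight above $2\theta$.

Exactly $s$ groups always have the second property, because $s/(16M)>2\theta$. If the indices in $J$ with $u_j<\tau$ contribute at least $1/64=2s\tau$, form $s$ groups greedily, each with sum in $[\tau,2\tau)$. Otherwise the indices with $u_j\ge\tau$ contribute at least $1/64$, and we use them as singletons. If there are at least $s$ of them, take $s$. If not, take all of them; their weights total at least $\sum\omega_j\ge1/(64\cdot960B)>2\theta$. This proves the claim.

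*Step 4: the probability of failure.* Draw $j$ is regular and falls in $V$ with probability at least $|V|u_j/(2\theta n)\ge2^{-d}u_j$. So a given group has such a draw with probability at least $1-\exp(-2^{-d}\tau)\ge2^{-d-1}\tau$. The groups are independent. Hence all of them have one, and the sampler fails, with probability at least
$$q=(2^{d+8}s)^{-s}.$$

We obtain such a failure event for each good cube. These events are increasing functions of disjoint subfamilies of the variables $\mathbf 1\{Y_j=x,\ j\text{ regular}\}$. The variables are negatively associated [9], since at most one is nonzero for each $j$, and different $j$ are independent. Therefore
$$e^{-2\delta}\le1-\delta\le(1-q)^{B/16}\le e^{-qB/16}.$$
Using $s\le1+e^{\sqrt d}$, we get
$$\log(B/\delta)\le\log32+s\log(2^{d+8}s)\le12\,sd\le12\,d\,(32M\theta+1),$$
which is the stated bound. ∎

### 5.2. Proof of Theorem 2

The notation of this subsection is also used for Theorem 3. Write $\pi_x=\mathbf K_{xx}$, viewed as a measure on $\mathcal X$, and
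$$\bar\Lambda(v)=\sum_{x\in\mathcal S}v(x)-\sum_{x\in\mathcal X}\pi_xv(x).$$
For $v=f/(n\pi)$ this equals $(L_{\mathcal S}(f)-L(f))/n$.

Add a point $\partial$, at which all test functions vanish, and put $\bar{\mathcal X}=\mathcal X\cup\{\partial\}$ and $\pi_\partial=m$. For $x,y\in\mathcal X$ define
$$w(x,y)=|\mathbf K_{xy}|^2,\qquad w(\partial,y)=(\mathbf K-\mathbf K^2)_{yy}.$$
For $x\in\bar{\mathcal X}$ and $y\in\mathcal X$ we then have
$$w(x,y)\le\pi_x\pi_y,\qquad\sum_{x\in\bar{\mathcal X}}w(x,y)=\pi_y,\qquad\sum_{y\in\mathcal X}w(x,y)\le\pi_x. \tag{1}$$
An *edge* is a pair $e=(x,y)$ with $w_e>0$, and $\nabla_ev=v(y)-v(x)$. Let $Pv(y)=\pi_y^{-1}\sum_xw(x,y)v(x)$. The formula $\operatorname{Cov}(\mathbf 1_{x\in\mathcal S},\mathbf 1_{y\in\mathcal S})=\pi_x\mathbf 1_{x=y}-|\mathbf K_{xy}|^2$ gives
$$\mathbb E\,\bar\Lambda(u)\bar\Lambda(v)=\langle u,v-Pv\rangle_{L^2(\pi)},\qquad\sum_ew_e(\nabla_ev)^2\le2\,\mathbb E\bar\Lambda(v)^2. \tag{2}$$

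We also use the standard dilation: $\mathcal S$ is the restriction to $\mathcal X$ of the DPP on $2n$ points whose kernel is the rank $n$ projection
$$\tilde{\mathbf K}=\begin{pmatrix}\mathbf K&\sqrt{\mathbf K-\mathbf K^2}\\ \sqrt{\mathbf K-\mathbf K^2}&\mathbf I-\mathbf K\end{pmatrix}.$$

**Lemma 2.** *For real $v$, we have $|\mathbb Ee^{\mathrm i\bar\Lambda(v)}|\le\exp\big(-\frac14\sum_ew_e|e^{\mathrm i\nabla_ev}-1|^2\big)$.*

*Proof.* Extend $v$ by zero, and write $\tilde{\mathbf K}=\mathbf O\mathbf O^*$ with $\mathbf O^*\mathbf O=\mathbf I_n$. By Cauchy–Binet, the left side is $|\det\mathbf N|$ for $\mathbf N=\mathbf O^*\operatorname{Diag}(e^{\mathrm iv})\mathbf O$. Applying $t\le e^{t-1}$ to the eigenvalues of $\mathbf N^*\mathbf N$,
$$|\det\mathbf N|^2\le e^{\operatorname{Tr}\mathbf N^*\mathbf N-n}=\exp\Big(-\frac12\sum_{x,y}|\tilde{\mathbf K}_{xy}|^2\,|e^{\mathrm iv(x)}-e^{\mathrm iv(y)}|^2\Big).$$
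Keep the terms with $y\in\mathcal X$. Those where $x$ is an added point sum to the contribution of $\partial$. ∎

Any decomposition $\pi=\sum_j\nu_j$ into nonzero measures on $\mathcal X$, with masses $|\nu_j|$, defines an independent sampler: draw $Y_j\sim\nu_j/|\nu_j|$ and set $W_j=|\nu_j|/(n\pi_{Y_j})$. Zero measures are ignored. The analogue of $\bar\Lambda$ for this sampler is
$$\Xi(v)=\sum_j|\nu_j|\,\big(v(Y_j)-\mathbb Ev(Y_j)\big).$$

**Lemma 3.** *Let $\lambda_x\ge\pi_x$ on $\bar{\mathcal X}$. Let $0\le w'\le w$ satisfy $\sum_xw'(x,y)\ge\pi_y/2$ for all $y$. Let $R\ge16\log(4n)$ be such that $R|\lambda|$ is an integer, and draw $R|\lambda|$ i.i.d. centers $x_j\sim\lambda/|\lambda|$. With probability at least $3/4$, there is a decomposition $\pi=\sum_j\nu_j$ with*
$$\nu_j(y)\le\frac{4\,w'(x_j,y)}{R\lambda_{x_j}}.$$

*Proof.* Let $N_y=\sum_jw'(x_j,y)/(\lambda_{x_j}\pi_y)$. By (1), this is a sum of independent variables in $[0,1]$, and its mean is at least $R/2$. Chernoff's bound gives $\mathbb P(N_y<R/4)\le e^{-R/16}\le1/(4n)$. When all $N_y\ge R/4$, take $\nu_j(y)=w'(x_j,y)/(\lambda_{x_j}N_y)$. ∎

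*Proof of Theorem 2.* For $f\in\mathcal F$ put $v=f/(n\pi)$, so that $|v|\le\varepsilon$. The hypothesis gives
$$|\mathbb Ee^{\mathrm i\bar\Lambda(v)/\varepsilon}|\ge\tfrac34\cos1-\tfrac14>e^{-2}.$$
Since $|e^{\mathrm it}-1|^2\ge0.7\,t^2$ for $|t|\le2$, Lemma 2 yields $\sum_ew_e(\nabla_ev)^2\le12\varepsilon^2$.

Apply Lemma 3 with $\lambda_x=\pi_x$ and $w'=w$, taking $R$ to be a large constant multiple of $\log(n|\mathcal F|/\delta)$. There are $2mR$ centers, and $|\nu_j|\le4/R$. The function
$$\Gamma_f(x)=\pi_x^{-1}\sum_yw(x,y)\,(v(y)-v(x))^2$$
takes values in $[0,4\varepsilon^2]$, and $\mathbb E\sum_j\Gamma_f(x_j)\le12R\varepsilon^2$. By Chernoff's bound, $\sum_j\Gamma_f(x_j)\le24R\varepsilon^2$ except with probability $e^{-R}$.

Fix centers for which this holds for all $f$ and the decomposition exists. Then
$$\operatorname{Var}\Xi(v)\le\sum_j|\nu_j|\sum_y\nu_j(y)(v(y)-v(x_j))^2\le\frac{16}{R^2}\sum_j\Gamma_f(x_j)\le\frac{384\,\varepsilon^2}R .$$
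Each summand of $\Xi(v)$ is bounded by $8\varepsilon/R$. Bernstein's inequality gives $\mathbb P(|\Xi(v)|>\varepsilon)\le2e^{-cR}$, and a union bound over $\mathcal F$ finishes the proof. ∎

### 5.3. Proof of Theorem 3

We construct one decomposition of $\pi$ such that
$$\|\Xi(v)\|_2\le C\ell^6\|\bar\Lambda(v)\|_2 \tag{3}$$
for every normed space $E$ and every $v:\mathcal X\to E$. For finite $\mathcal F$, the theorem follows by taking $v=(f/(n\pi))_{f\in\mathcal F}$ with the supremum norm. The general case follows by monotone convergence along a countable dense subclass.

We may assume $\dim E\le n$. By John's theorem, $E$ and $E^*$ then carry Euclidean norms with $|\cdot|\le\|\cdot\|\le\sqrt n\,|\cdot|$. Put $q=\lceil\log_2n\rceil$.

We will split $v$ into two parts. One is handled by Poisson sampling. The other lies in a space of dimension at most $2m$ and is compared with a Gaussian vector.

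#### Poisson comparisons

Let $\Pi$ be a Poisson process on $\mathcal X$ with intensity $\pi$. Give each of its points, counted with multiplicity, an independent random sign $\epsilon$. Define $\mathcal P(h)=\|\sum_{x\in\Pi}\epsilon\,h(x)\|_2$.

We use the decomposition theorem of Bednorz and Martynek [4, Theorem 2]; see also [15, Chapter 12]. For a countable class $T\ni0$ of real functions, it gives $T\subset T_1+T_2$ with
$$\gamma_2(T_1,L^2(\pi))+\gamma_1(T_1,L^\infty)+\mathbb E\sup_{t\in T_2}\sum_{x\in\Pi}|t(x)|\le C\,\mathbb E\sup_{t\in T}\sum_{x\in\Pi}\epsilon\,t(x), \tag{4}$$
where $\gamma_1,\gamma_2$ are Talagrand's functionals.

**Lemma 4.** *For $h:\mathcal X\to E$:*

*(a) $\mathcal P(Ph)\le\mathcal P(h)$. If all $|\nu_j|\le1$, then $\|\Xi(h)\|_2\le4\mathcal P(h)$.*

*(b) $\|\bar\Lambda(h)\|_2\le C\,\mathcal P(h)$.*

*(c) $\mathcal P(h-Ph)\le C\ell^2\|\bar\Lambda(h)\|_2$.*

*Proof.* (a) Move each point $y$ of $\Pi$ independently to $x\in\bar{\mathcal X}$ with probability $w(x,y)/\pi_y$. On $\mathcal X$, the result is a Poisson process with intensity at most $\pi$. Jensen's inequality gives the first claim.

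For the second, build $\Pi$ by taking, for each $j$, a Poisson$(|\nu_j|)$ number of terms from an i.i.d. sequence of signed points that starts with $(Y_j,\epsilon_j)$. Conditioning on these first terms gives
$$\Big\|\sum_j(1-e^{-|\nu_j|})\,\epsilon_jh(Y_j)\Big\|_2\le\mathcal P(h).$$
Since $1-e^{-|\nu_j|}\ge|\nu_j|/2$, the claim follows from the contraction principle and symmetrization.

(b) Apply (4) to the functions $\langle\phi,h(\cdot)\rangle$, with $\phi$ in a countable dense subset of the dual unit ball containing $0$. For real $t$,
$$\mathbb Ee^{\sum_{\mathcal S}t(x)}=\det\big(\mathbf I+\mathbf K^{1/2}\operatorname{Diag}(e^t-1)\mathbf K^{1/2}\big)\le\exp\sum_x\pi_x(e^{t(x)}-1).$$
So the increments of $\bar\Lambda$ satisfy Bernstein's inequality for the $L^2(\pi)$ and $L^\infty$ distances. Generic chaining [15, Section 4.5] then bounds $\mathbb E\sup_{T_1}\bar\Lambda(t)$ by $C$ times the first two terms of (4).

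For $T_2$ we use a coupling. Sample the dilated DPP by the sequential algorithm of [6], in its rejection form [3]. Propose each site $x$ at Poisson rate $\tilde{\mathbf K}_{xx}$, and accept it with probability $\tilde{\mathbf K}'_{xx}/\tilde{\mathbf K}_{xx}$, where $\tilde{\mathbf K}'\preceq\tilde{\mathbf K}$ is the current residual projection. The total acceptance rate is the number of points still to be drawn. So the acceptance times are the order statistics of $n$ standard exponentials, independent of the exchangeable sequence of accepted points.

Given $\mathcal S$, each of its points is therefore accepted by time $1$ with probability $1-e^{-1}>1/2$. The proposals in $\mathcal X$ up to time $1$ form a copy of $\Pi$. By Jensen's inequality,
$$\mathbb E\sup_{T_2}\bar\Lambda(t)\le2\,\mathbb E\sup_{T_2}\sum_{\mathcal S}|t(x)|\le4\,\mathbb E\sup_{T_2}\sum_\Pi|t(x)| .$$
This proves (b) for first moments, with a constant independent of the kernel and the space. Apply that to $N$ independent copies of the DPP, with the norm $(N^{-1}\sum_i\|z_i\|^2)^{1/2}$ on $E^N$. Letting $N\to\infty$ gives the second-moment version by the law of large numbers.

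(c) We adapt the polynomial argument behind Pisier's $K$-convexity bound [14]. Choose an $E^*$-valued function $\Psi$ of the signed process with
$$\|\Psi\|_2\le1,\qquad\mathbb E\Big\langle\Psi,\sum_\Pi\epsilon\,(h-Ph)(x)\Big\rangle=\mathcal P(h-Ph).$$
We may take $\Psi$ odd under reversal of all signs. In its Poisson chaos expansion $\Psi=\sum_j\Psi_j$, the first term is then $\Psi_1=\sum_\Pi\epsilon\,u(x)$ for some $u:\mathcal X\to E^*$.

By Mehler's formula [11, Chapter 20], for $0\le t\le1$ the map $\Psi\mapsto\sum_jt^j\Psi_j$ is a measure-preserving Markov operator. Hence $\|\sum_jt^j\Psi_j\|_2\le1$. For $t\le1/2$, orthogonality in the Euclidean norm bounds the sum over $j>q$ by $\sqrt n\,2^{-q}\le1$. So the polynomial $\sum_{j\le q}t^j\Psi_j$ has norm at most $2$ on $[0,1/2]$. Markov's inequality for the derivative of a polynomial gives $\mathcal P(u)=\|\Psi_1\|_2\le8q^2$.

Finally, by (2), and by (b) applied in $E^*$,
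$$\mathcal P(h-Ph)=\sum_x\pi_x\langle u(x),(h-Ph)(x)\rangle=\mathbb E\langle\bar\Lambda(u),\bar\Lambda(h)\rangle\le Cq^2\|\bar\Lambda(h)\|_2 .\qquad∎$$

#### A Gaussian lower bound

The operator $P$ is self-adjoint and sub-Markov on $L^2(\pi)$. It is positive semidefinite by the Schur product theorem, and its trace is $m$. So the span $H$ of its eigenfunctions with eigenvalue above $1/2$ has dimension at most $2m$.

View each edge as the linear functional $b_e:g\mapsto\nabla_eg$ on $H$. These functionals span a space of dimension $D\le\min(2m,n)$. The next lemma is the Huber-loss version of Lewis's change of density [12]; compare [7].

**Lemma 5.** *This span can be identified with $\mathbb R^D$ so that the weights $\eta_e=\min(1,1/|b_e|)$ satisfy*
$$\sum_ew_e\eta_e\,b_eb_e^\top=\mathbf I_D,\qquad\sum_e\frac{w_e}{\eta_e}\le3m .$$

*Proof.* Let $\varphi(0)=0$ and $\varphi'(t)=\min(t,1)$. In arbitrary coordinates, minimize $\sum_ew_e\varphi(|Ab_e|)-\log|\det A|$ over invertible $A$. The sum grows linearly in $\|A\|$ because the $b_e$ span, so a minimizer exists. After replacing $b_e$ by $Ab_e$, the first-order condition is the stated identity. The inequality follows from $1/\eta_e\le1+\eta_e|b_e|^2$ and $\sum_ew_e=m$. ∎

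Say that $e$ has *level* $i\ge0$ if $2^{-i-1}<\eta_e\le2^{-i}$. For a linear map $U$ on a Euclidean space, put $\mathcal G(U)=\|UG\|_2$, where $G$ is a standard Gaussian vector. We use the standard facts $\|U\|\le\mathcal G(U)$ and $\mathcal G(UA)\le\|A\|\,\mathcal G(U)$.

**Lemma 6.** *Let $h:\mathcal X\to E$ and $U:\mathbb R^D\to E$ satisfy $\nabla_eh=Ub_e$ on every edge. Then $\mathcal G(U)\le C\ell^3\sigma$, where $\sigma=\|\bar\Lambda(h)\|_2$.*

*Proof.* We may assume $U\neq0$.

*Step 1: passing to a Euclidean image.* Pisier's theorem [14, Chapter 2] says that the projection onto the first Gaussian chaos has norm at most $C\log(2\dim E)$ on $L^2(E^*)$. Applied to a norming functional of $UG$, it gives $U':\mathbb R^D\to E^*$ with
$$\mathcal G(U')\le C\ell,\qquad\operatorname{Tr}(U'^*U)=\mathcal G(U).$$
Let $U'^*U=\sum_js_j\alpha_j\beta_j^\top$ be a singular value decomposition, with $s_1\ge s_2\ge\cdots$. Since $\sum_js_j\ge\mathcal G(U)$, there is $p\le n$ with
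$$\mathcal G(U)\le(1+\log n)\,p\,s_p. \tag{5}$$
Define $A:E\to\mathbb R^p$ by $(Az)_j=\langle\alpha_j,U'^*z\rangle/s_j$. Then $Q=AU$ has orthonormal rows, and $\mathcal G(A^*)\le C\ell/s_p$. Put
$$\zeta=\sigma\,\mathcal G(A^*),\qquad\kappa_i=\sum_{e\text{ of level }i}w_e\eta_e|Qb_e|^2 .$$
By Lemma 5, $\sum_i\kappa_i=p$. We will show that $\kappa_i\le C\zeta$ for every $i$.

*Step 2: anti-concentration at one level.* Let $Z$ be the average of $2^i$ independent copies of $\bar\Lambda(h)$, so that $\|Z\|_2\le\sigma$. For edges of level $i$ put $z_e=2^{-i}Qb_e$, and for $g\in\mathbb R^p$ let
$$F(g)=2^i\sum_{e\text{ of level }i}w_e\,|e^{\mathrm i\langle g,z_e\rangle}-1|^2 .$$
Lemma 2 gives $|\mathbb Ee^{\mathrm i\langle g,AZ\rangle}|\le e^{-F(g)/4}$.

We have $2^i\sum w_ez_ez_e^\top\preceq2\mathbf I$, so $\sqrt F$ is $\sqrt2$-Lipschitz and $|\nabla F|^2\le8F$. Also $|z_e|\le2$, so
$$\mathbb EF(G)=2^{i+1}\sum w_e\big(1-e^{-|z_e|^2/2}\big)\ge0.4\,\kappa_i .$$
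We now run Herbst's argument with $\psi(t)=-\log\mathbb Ee^{-tF(G)}$. The Gaussian logarithmic Sobolev inequality, applied to $e^{-tF/2}$, gives $\psi-t\psi'\le4t^2\psi'$. Thus $(1+4t)\psi(t)/t$ is nondecreasing, and $\psi(1/4)\ge\mathbb EF(G)/8\ge\kappa_i/20$. For every $z\in\mathbb R^p$ it follows that
$$\mathbb Ee^{-|AZ-z|^2/2}=\mathbb Ee^{\mathrm i\langle G,AZ-z\rangle}\le e^{-\kappa_i/20}. \tag{6}$$

*Step 3: bounding $\kappa_i$.* Taking $z=0$ in (6) gives $1-e^{-\kappa_i/20}\le\mathbb E|AZ|\le\zeta$. This settles the case $\kappa_i\le100$.

Suppose $\kappa_i>100$. By (6), every Euclidean ball of radius $\sqrt{\kappa_i/20}$ contains $AZ$ with probability at most $e^{-\kappa_i/40}$. On the other hand, $AZ$ lies in $\{Az:\|z\|\le2\sigma\}$ with probability at least $1/2$. Covering this set therefore takes at least $\frac12e^{\kappa_i/40}\ge e^{\kappa_i/80}$ such balls.

Its Gaussian mean width is at most $2\zeta$. Sudakov's inequality bounds the radius times the square root of the logarithm of the covering number by $C$ times the width. Hence $\kappa_i\le C\zeta$ in this case too.

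*Step 4: summing the levels.* Let $I=\lceil\log_2(4n)\rceil$. By (2),
$$\sum_{i\ge I}\kappa_i\le2^{-I}\sum_ew_e|A\nabla_eh|^2\le2^{1-I}\,\mathbb E|A\bar\Lambda(h)|^2\le\frac{\zeta^2}{2n}.$$
So $p\le CI\zeta+\zeta^2/(2n)$. As $p\le n$, this implies $p\le C\ell\zeta\le C\ell^2\sigma/s_p$. Combining with (5) proves the lemma. ∎

#### Construction and conclusion

We use the matrix Chernoff bound [18, Theorem 5.1.1]. For independent positive semidefinite $D\times D$ matrices of norm at most $a$, it gives
$$\mathbb E\Big\|\sum_jN_j\Big\|\le2\Big\|\sum_j\mathbb EN_j\Big\|+a\log D. \tag{7}$$
If $D=0$, the steps that use (7) are vacuous.

*Proof of Theorem 3.* Put
$$\lambda_x=\pi_x+\sum_y\frac{w(x,y)}{\eta_{xy}},\qquad w'_e=w_e\mathbf 1\{\eta_e\ge\rho/(6n)\}.$$
By Lemma 5, $|\lambda|\le5m$. The deleted edges have total weight at most $\rho m/(2n)\le\min_y\pi_y/2$. So Lemma 3 applies, with $16\log(4n)\le R\le C\ell$.

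Consider the matrices
$$N(x)=\frac1{R\lambda_x}\sum_yw(x,y)\,\eta_{xy}\,b_{xy}b_{xy}^\top .$$
They have trace at most $1/R$, since $\eta_e|b_e|^2\le1/\eta_e$. Also $\mathbb E\sum_jN(x_j)=\mathbf I_D$. By (7) and Markov's inequality, $\|\sum_jN(x_j)\|\le6$ with probability at least $1/2$. Fix centers for which this holds and the decomposition of Lemma 3 exists.

Split each $\nu_j$ into pieces $\nu_{ji}$ according to the level $i$ of the edge $(x_j,y)$. The support of $w'$ meets at most $C\ell$ levels, so there are at most $Cm\ell^2$ pieces. These define our sampler, which depends only on $\mathbf K$.

Since $\sum_y\nu_j(y)/\eta_{x_jy}\le4/R$, every $y$ in the support of $\nu_{ji}$ satisfies
$$|\nu_{ji}|\le\frac{4\cdot2^{-i}}R\le\frac{8\,\eta_{x_jy}}R\le1 .$$
Let $Y_{ji}$ be the draw from $\nu_{ji}$, and put $z_{ji}=|\nu_{ji}|\,b_{x_jY_{ji}}$. Then
$$|z_{ji}|\le\frac8R,\qquad\sum_{j,i}\mathbb Ez_{ji}z_{ji}^\top\preceq\frac{32}R\sum_jN(x_j).$$
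By (7), $\mathbb E\|\sum z_{ji}z_{ji}^\top\|\le C$.

Now let $v:\mathcal X\to E$ and $\sigma=\|\bar\Lambda(v)\|_2$. Let $P_H$ be the orthogonal projection onto $H$, and put $h=P_HP^qv$. Then
$$v-h=\sum_{j<q}P^j(v-Pv)+P^q(v-P_Hv).$$
On $H^\perp$ we have $0\preceq P\preceq\frac12$. Passing to the Euclidean norm and using (2), we get
$$\mathcal P\big(P^q(v-P_Hv)\big)^2\le n4^{-q}\sum_x\pi_x|(v-P_Hv)(x)|^2\le2n4^{-q}\sigma^2\le\sigma^2 .$$
By Lemma 4(a) and (c), it follows that $\mathcal P(v-h)\le C\ell^3\sigma$. Lemma 4(a) and (b) then give
$$\|\Xi(v-h)\|_2\le C\ell^3\sigma,\qquad\|\bar\Lambda(h)\|_2\le C\ell^3\sigma .$$

The coordinates of $h$ lie in $H$, so $\nabla_eh=Ub_e$ for a linear map $U:\mathbb R^D\to E$. Lemma 6 gives $\mathcal G(U)\le C\ell^6\sigma$. Moreover, $\Xi(h)=\sum U(z_{ji}-\mathbb Ez_{ji})$. Symmetrize, replace the random signs by standard Gaussians $g_{ji}$, and condition on the $z_{ji}$:
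$$\|\Xi(h)\|_2\le C\Big\|U\sum g_{ji}z_{ji}\Big\|_2\le C\,\mathcal G(U)\Big(\mathbb E\Big\|\sum z_{ji}z_{ji}^\top\Big\|\Big)^{1/2}\le C\ell^6\sigma .$$
Adding the bounds for $h$ and $v-h$ proves (3). ∎

### 5.4. Proof of Theorem 4

For (i) and (ii), let $N\to\infty$ and choose
$$r=\lceil\sqrt{\log N}\rceil,\qquad k=\lceil\log^3N\rceil,\qquad d=\lceil rN^{2/r}\rceil .$$
For large $N$ we have $r\le k\le d$. The bounds $(d/r)^r\le\binom d{\le r}\le(ed/r)^r$ and $\binom k{\le r}\le(k+1)^r$ give
$$d=N^{o(1)},\qquad\binom k{\le r}=N^{o(1)},\qquad\binom d{\le r}=N^{2+o(1)} .$$
The quantity $e^{\sqrt k}$ exceeds every fixed power of $N$, and $|\mathcal F|\le1+B(2k)^d$.

(i) Take $B=\lceil e^N\rceil$, $\delta=1/2$ and $\theta=t\varepsilon$. Then $\log m\sim\log n\sim N$ and $|\mathcal F|\le n^{1+o(1)}$. Also $\theta B\le N^{-1+o(1)}$, so Theorem 1(b) applies. The second term in its minimum is the smaller one, and it equals $mN^{1-o(1)}/t$.

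(ii) Take $B=1$, $\theta=\varepsilon$ and $\delta=e^{-m^\beta}$. Now $m=N^{2+o(1)}$, $\varepsilon=m^{-1+o(1)}$ and $\log(n|\mathcal F|)=m^{o(1)}$. The second term is again the smaller one, and it equals $m^{1+\beta-o(1)}$.

(iii) Take $B=r=1$ and $k=\lfloor10^{-6}d\rfloor-1$, with $d\to\infty$. Then $m=d+1$ and $\varepsilon\le10^{-6}$. Apply Theorem 1(b) with $\theta=10^{-6}$ and let $\delta\to0$. This gives $M\ge e^{\sqrt k}/8$. ∎
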